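\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}

\title{\bf Near-Minimax Data Reduction for Density Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density regression on a massive sample can be carried out by fitting a penalized likelihood to a small set of representative points. Suppose there are $d$ covariates and the log conditional density has Sobolev smoothness $s$. The existing guarantee for $n$ conditional support points is an excess continuous ranked probability score of order $n^{-2s/(2s+d+1)}$, which a random subsample also achieves. In this paper, we determine the best possible rate up to logarithmic factors. From $N$ observations we construct at most $n$ equally weighted points whose penalized likelihood fit has excess score of order $N^{-2s/(2s+d)}+n^{-2\gamma}$, where $\gamma=\min\{s/d,(s+1)/(d+1)\}$, apart from a logarithmic factor in the second term. No reduction to observed or finite-precision points can improve either exponent, whatever estimator is applied to its output. The construction solves the likelihood equations exactly, one resolution level of the response at a time. It also applies to tensor product models on general covariate spaces. Proofs are given in the Supplementary Material at the end of the article.
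\end{abstract}

\noindent{\it Keywords:} Continuous ranked probability score; Data reduction; Density regression; Equal-weight quadrature; Minimax rate; Penalized likelihood estimation.

\section{Introduction}

Density regression estimates the whole conditional law of a response $Y$ given covariates $X$. It is the natural tool for probabilistic forecasting, where accuracy is commonly measured by the continuous ranked probability score, or CRPS (Gneiting and Raftery, 2007). Log-spline models (Stone, 1994) and penalized likelihood (Gu, 1995) give flexible estimators, but they are costly on large samples.

Data reduction replaces $N$ observations by $n\ll N$ representative points, such as the support points of Mak and Joseph (2018). Its statistical limits are understood for unconditional densities. For $\beta$-H\"older densities in dimension $k$, Turner, Liu and Rigollet (2021) showed that the best $L_2$ error obtainable from a subset of size $n$ is of order $N^{-\beta/(2\beta+k)}+(n\log N)^{-\beta/k}$. They attain this rate by an encoding scheme and approach it with a weighted kernel estimator. With equal weights, they prove a polynomial loss for a broad class of univariate kernel estimators. For mean regression, Gong, Choi and Dwivedi (2024) improve on uniform subsampling by kernel thinning, and Maalouf et al.\ (2023) distill kernel ridge regression to a set whose size is close to the effective dimension. For distributional models, Broadbent et al.\ (2025) give algorithms that compress conditional mean embeddings, and Ding et al.\ (2026) construct weighted coresets for transformation models. We know of no earlier result that determines the minimax rate of density regression from reduced data.

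Our starting point is the main theorem of Chen and Zhang (2022, Theorem 3). They select $n$ conditional support points, consisting of observed covariates and synthetic responses, and fit an unweighted penalized likelihood. Their bound on the excess CRPS is $O_p\{n^{-pr/(pr+1)}\}$, where $r$ is the growth exponent of the eigenvalues of the penalty and $p$ measures the smoothness of the truth. For a Sobolev class of order $s>(d+1)/2$ it reads
\begin{equation}\label{eq:old}
O_p\{n^{-2s/(2s+d+1)}\}.
\end{equation}
As they note, this is also the rate of Gu (1995) for a random sample of size $n$. At the other extreme, the minimax excess CRPS from all $N$ observations is known to be of order $N^{-2s/(2s+d)}$ over H\"older-type classes (Pic et al., 2023; Kunkel, Trabs and Gneiting, 2026). We ask how many points are needed to retain this accuracy, and what can be achieved with fewer.

We answer both questions up to logarithmic factors, for every $s>(d+1)/2$. We keep the data format and the unweighted criterion of Chen and Zhang. We use a different rule to select the points, and we minimize the criterion over a spline space of dimension at most $n$. For $s\neq d$, the expected excess CRPS is then at most a constant times
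\begin{equation}\label{eq:new}
N^{-2s/(2s+d)}+(n/\log n)^{-2\gamma},\qquad \gamma=\min\Big\{\frac sd,\frac{s+1}{d+1}\Big\}.
\end{equation}
For $s=d$, the factor $\log n$ becomes $\log^3n$. We also prove a lower bound of the same form, with $n\log N$ in place of $n/\log n$. Since $2\gamma>1$, the error due to reduction decreases faster than $1/n$. For example, with $d=1$ and $s=2$, the rate $n^{-2/3}$ in \eqref{eq:old} becomes $N^{-4/5}+(n/\log n)^{-3}$, so that $O(N^{4/15}\log N)$ points attain the full-sample rate.

The main difficulty is that the points carry no weights, and the responses enter the likelihood equations nonlinearly. Moreover, the CRPS requires coarse features of the response to be resolved finely in the covariates, while fine features need only be resolved coarsely. We therefore use many covariate values with few responses each, and few covariate values with many responses each. Every group cancels the error that the earlier groups leave at its own level of resolution. The cancellation is affordable because each group is drawn from an equal-weight quadrature rule that is both exact and unbiased.

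Section~\ref{sec:method} describes the loss, the estimator and the quadrature rule. Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:theory} states their properties and the lower bound. Section~\ref{sec:conc} discusses what remains open.

\section{Methodology}\label{sec:method}

\subsection{Excess CRPS}

Let $\mathbb D_N=\{(x_i,y_i)\}_{i=1}^N$ be independent copies of $(X,Y)\in\mathcal X\times[0,1]$, and let $P_X$ be the law of $X$. A function $\eta(x,y)$ is \emph{centered} if $\int_0^1\eta(x,y)\,dy=0$ for all $x$. We write
$$f_\eta(y\mid x)=e^{\eta(x,y)}\Big/\int_0^1e^{\eta(x,t)}\,dt,$$
and $F_\eta$ for the corresponding distribution function. The truth is $F=F_{\eta_0}$ with $\eta_0$ centered. On a new observation, the expected CRPS of a forecast $\widehat F$ exceeds that of $F$ by the squared conditional $L_2$ discrepancy
$$D_2^2(\widehat F,F)=\int_{\mathcal X}\int_0^1\{\widehat F(y\mid x)-F(y\mid x)\}^2\,dy\,dP_X(x);$$
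see Proposition 1 of Chen and Zhang (2022).

We write $\|\cdot\|$ for the norm of $L_2(P_X\otimes dy)$. On a unit cube, $\|\cdot\|_t$ is the norm of the Sobolev space $H^t$, so that $\|\cdot\|_0$ is the Lebesgue $L_2$ norm. The positive constants $c$ and $C$ may change from line to line. They depend only on the fixed parameters of the statement at hand, and never on $n$, $N$ or the resolution of a fitting space.

\subsection{Penalized likelihood on multilevel spaces}

Given points $(x_j^*,y_j^*)$, $j=1,\dots,n'$, the estimator $\widehat\eta$ minimizes
\begin{equation}\label{eq:crit}
\mathcal L(\eta)+\frac\lambda2J(\eta),\qquad \mathcal L(\eta)=-\frac1{n'}\sum_{j=1}^{n'}\Big\{\eta(x_j^*,y_j^*)-\log\int_0^1e^{\eta(x_j^*,y)}\,dy\Big\},
\end{equation}
where $J$ is a nonnegative quadratic form. In practice \eqref{eq:crit} is minimized over a finite-dimensional space. Chen and Zhang use a space built from kernel sections at the selected points. We use a space of sparse grid type (Smolyak, 1963).

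Fix a degree $q\ge1$. The \emph{cells of level $l$} are the closed dyadic subintervals of $[0,1]$ of length $2^{-l}$. Let $S_l$ be the space of $C^{q-1}$ splines of degree $q$ on these cells, and let $\Pi_l$ be the orthogonal projection of $L_2[0,1]$ onto $S_l$. Let $\Pi_{-1}$ project onto the constants. For $l\geq 0$, put $\Delta_l=\Pi_l-\Pi_{l-1}$, with kernel $\Delta_l(y,y')$ and range $W_l$. The spaces $W_l$ are orthogonal to each other and to the constants.

Let $\mathcal U_0\supset\dots\supset\mathcal U_L$ be spaces of functions on $\mathcal X$, of dimensions $K_l\ge1$. We assume that, for a constant $\kappa$,
\begin{equation}\label{eq:A}
\sup_x u(x)^2\le\kappa K_l\int u^2\,dP_X\qquad(u\in\mathcal U_l,\ 0\le l\le L).
\end{equation}
The fitting space $V$ and its size $M$ are defined by
\begin{equation}\label{eq:V}
V=\bigoplus_{l=0}^L\mathcal U_l\otimes W_l,\qquad M_l=2^lK_l,\qquad M=\Big(\sum_{l=0}^LM_l^{1/2}\Big)^2.
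\end{equation}
We have $\dim V/q\le M\le2(L+1)\dim V$. If the $M_l$ increase or decrease geometrically, then $M\asymp\dim V$.

\subsection{Exact and unbiased quadrature}

On the real line, the support points of a continuous distribution are its quantiles at equally spaced levels. Our building block shifts these levels at random and adds a few correcting points.

\begin{lemma}\label{lem:quad}
Let $0<b\le1/2$. There is an integer $\rho=\rho(q,b)$ with the following property. For every $l\ge0$ and every probability density $g$ on $[0,1]$ with $b\le g\le1/b$, there are random points $y_1,\dots,y_m$, with $m=\rho2^l$, such that:
\begin{enumerate}[(a)]
\item almost surely, $\sum_j\phi(y_j)=m\int\phi g$ for every continuous $\phi$ that is a polynomial of degree at most $q$ on each cell of level $l$;
\item $\E\sum_j\psi(y_j)=m\int\psi g$ for every bounded measurable $\psi$;
\item each cell of level $l$ contains at most $C$ of the points.
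\end{enumerate}
\end{lemma}

Equal-weight quadrature goes back to Chebyshev, as does the device of recovering nodes from their power sums, which our proof uses. For deterministic rules with few nodes, see Bondarenko, Radchenko and Viazovska (2013), Kane (2015), and Gilboa and Peled (2017). Here we need (a) and (b) together. The mixture that gives (b) resembles the randomized debiasing of Rhee and Glynn (2015).

\section{Algorithm}\label{sec:alg}

\subsection{Multilevel conditional points}

Suppose that a target $\eta^*\in V$ has been computed from $\mathbb D_N$, and that $f^*=f_{\eta^*}$ satisfies $2b\le f^*\le1/(2b)$. We seek a small data set whose likelihood is maximized at $\eta^*$.

\begin{algorithm}\label{alg:points}
Multilevel conditional points, for a budget $n\le N$.
\begin{enumerate}[Step 1.]
\item Allocation. Put $\pi_0=1/2$ and $\pi_l=\frac12(M_l/M)^{1/2}$ for $1\le l\le L$. Let $\nu_l=\lfloor n\pi_l/(\rho2^l)\rfloor$. Split the first $\sum_l\nu_l$ observation indices into consecutive blocks $\mathcal I_l$ of sizes $\nu_l$. For $i\in\mathcal I_l$, call $x_i$ a site of level $l$ and put $m_i=\rho2^l$.
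\item Least squares weights. Let $v$ be a vector of basis functions of $\mathcal U_l$. For $k\in\mathcal I_l$, put
$$\Lambda_k(x)=\nu_l^{-1}v(x_k)^\top G_l^{-1}v(x),\qquad G_l=\nu_l^{-1}\sum_{i\in\mathcal I_l}v(x_i)v(x_i)^\top.$$
\item Responses. Visit the sites in order. At $k\in\mathcal I_l$, compute the correction
\begin{equation}\label{eq:tilt}
t_k(y)=-\frac1{m_k}\sum_{i\in\mathcal I_0\cup\dots\cup\mathcal I_{l-1}}\Lambda_k(x_i)\int\Delta_l(y,y')\,\xi_i(dy').
\end{equation}
If $G_l$ is singular or $\|t_k\|_\infty>b$, reset $t_k=0$. Using fresh randomness, draw $y_{k1},\dots,y_{km_k}$ by Lemma~\ref{lem:quad} from the density $g_k=f^*(\cdot\mid x_k)+t_k$. Record the quadrature error
$$\xi_k=\sum_j\delta_{y_{kj}}-m_kg_k(y)\,dy.$$
\item Output. Let $\mathbb D_n^*$ consist of all the pairs $(x_k,y_{kj})$. Their number is $n'\le n$.
\end{enumerate}
\end{algorithm}

The weights $\Lambda_k$ do not depend on the choice of basis, so $P_X$ need not be known. The correction $t_k$ lies in $W_l$. Thus $g_k$ is a probability density, and the correction does not enter the likelihood equations of any other level.

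\subsection{Choice of the target and the fitting space}\label{sec:sob}

Now let $\mathcal X=[0,1]^d$, and let $P_X$ have a density bounded away from zero and infinity. This density need not be smooth. For $s>(d+1)/2$ and $B>0$, define
$$\mathcal F=\{\eta\text{ centered}:\ \|\eta\|_s\le B\}.$$
Fix $q\ge s+1$. Let $\mathcal S_a$ be the $d$-fold tensor power of $S_a$; these spaces satisfy \eqref{eq:A} with a common $\kappa$. Choose constants $b_0\le1/2$ and $B_0$ such that the convex set
$$\mathcal C=\{\text{conditional densities }g:\ b_0\le g\le1/b_0,\ \|g\|_s\le B_0\}$$
contains $f_\eta$ for every $\eta\in\mathcal F$. Put $\ell_n=\log n$ if $s\ne d$, and $\ell_n=\log^3n$ if $s=d$. With $\gamma$ as in \eqref{eq:new} and a small constant $c_0\in(0,1]$, set
$$T=\min\{N^{s/(2s+d)},\ (c_0n/\ell_n)^\gamma\}.$$

\begin{algorithm}\label{alg:fit}
Density regression with multilevel conditional points.
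\begin{enumerate}[Step 1.]
\item Pilot. Let $\bar a=\lceil(\log_2N)/(2s+d)\rceil$. For each $y$, let $\bar F(y\mid\cdot)$ be a least squares fit in $\mathcal S_{\bar a}$ to the indicators $1(y_i\le y)$. Let $\widetilde f=f_{\widetilde\eta}$, with $\widetilde\eta$ centered, be the element of $\mathcal C$ whose distribution function is closest to $\bar F$ in $\|\cdot\|_0$.
\item Fitting space. Define $V$ by \eqref{eq:V} with
$$L=\Big\lfloor\frac{\log_2T}{s+1}\Big\rfloor,\qquad\mathcal U_l=\mathcal S_{a_l},\qquad a_l=\Big\lfloor\frac{\log_2T-l}{s}\Big\rfloor.$$
\item Target. Let $\eta^*$ maximize $\iint\widetilde f\log f_\zeta\,dx\,dy$ over $\zeta\in V$.
\item Reduction. Apply Algorithm~\ref{alg:points}, and round each response to the nearest multiple of $N^{-2}$.
\item Estimation. Minimize \eqref{eq:crit} over $V$, using only the reduced data.
\end{enumerate}
\end{algorithm}

Lemma~\ref{lem:proj} below shows that a constant $b$ can be used in Step 4 once $T$ exceeds a constant $T_0$. If $T<T_0$, or if the minimum in Step 5 is not attained, we set $\widehat\eta=0$. All the optimization problems in the algorithm are convex.

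\section{Theoretical Properties}\label{sec:theory}

\subsection{Exact reproduction of the target}

We first show that $O(M\log M)$ equally weighted points reproduce any bounded target in $V$. The covariate space is arbitrary in this result.

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:A}. Let $\eta^*\in V$, which may depend on $\mathbb D_N$, satisfy $2b\le f^*\le1/(2b)$. With probability at least $1-Cn\exp(-cn/M)$, the output of Algorithm~\ref{alg:points} has the following properties.
\begin{enumerate}[(i)]
\item For every $h\in V$,
\begin{equation}\label{eq:score}
\Sigma(h):=\frac1{n'}\sum_{j=1}^{n'}\Big\{h(x_j^*,y_j^*)-\int h(x_j^*,y)f^*(y\mid x_j^*)\,dy\Big\}=0.
\end{equation}
\item If $\lambda\ge0$ and $M\lambda J(\eta^*)\le c$, then \eqref{eq:crit} attains its minimum over $V$. Every minimizer satisfies $\|\widehat\eta-\eta^*\|_\infty\le1$ and $\|\widehat\eta-\eta^*\|^2\le C\lambda J(\eta^*)$.
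\end{enumerate}
The constants depend only on $q$, $b$ and $\kappa$.
\end{theorem}

In particular, $\widehat\eta=\eta^*$ when $\lambda=0$. The bound in (ii) has no counterpart of the sampling variance term $n^{-1}\lambda^{-1/r}$ in the theorem of Chen and Zhang.

\subsection{Rate of convergence}

From here on we work in the setting of Section~\ref{sec:sob} unless stated otherwise. The target in Algorithm~\ref{alg:fit} is an information projection, as in Barron and Sheu (1991). We need to bound its error in the metric $D_2$, which is weaker than the $L_2$ distance between densities.

\begin{lemma}\label{lem:proj}
For each $B_1$ there are constants $T_0$ and $C$ such that the following holds. Let $\eta$ be centered with $\|\eta\|_s\le B_1$, and let $T\ge T_0$. Then $\iint f_\eta\log f_\zeta\,dx\,dy$ has a unique maximizer $\eta^*$ over $\zeta\in V$, and
$$\|\eta^*\|_s\le C,\qquad D_2(F_{\eta^*},F_\eta)\le C/T.$$
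\end{lemma}

Our main result follows from this lemma and Theorem~\ref{thm:exact}.

\begin{theorem}\label{thm:main}
Let $s>(d+1)/2$ and $3\le n\le N$. Suppose that $J(\eta)\le C\|\eta\|_s^2$ and $0\le\lambda\le T^{-2}$. If $c_0$ is small enough, the estimator of Algorithm~\ref{alg:fit} satisfies
$$\sup_{\eta_0\in\mathcal F}\E\,D_2^2(F_{\widehat\eta},F_{\eta_0})\le C\big\{N^{-2s/(2s+d)}+(n/\ell_n)^{-2\gamma}\big\}.$$
\end{theorem}

The condition on $J$ allows any Sobolev or thin-plate penalty of order at most $s$. Both terms are smaller than \eqref{eq:old} by a power of $n$, for every $n\le N$. The bound holds in expectation and uniformly over the class.

\subsection{Lower bound}

A real number of unlimited precision can encode an entire estimator, so a lower bound must restrict the output in some way. A \emph{reduction of size $n$} is any rule, possibly randomized, that maps $\mathbb D_N$ to a list of at most $n$ points of $[0,1]^{d+1}$. Each coordinate of each point must be either the corresponding coordinate of some observation or a multiple of $N^{-2}$. This covers all subset selection methods and Algorithm~\ref{alg:fit}. It also covers conditional support points stored to this precision. Replacing $N^{-2}$ by another fixed negative power of $N$ changes only the constant below.

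\begin{theorem}\label{thm:lower}
Let $s>(d+1)/2$ and $3\le n\le N$. For every reduction of size $n$ and every estimator $\widehat F$ computed from its output,
$$\sup_{\eta_0\in\mathcal F}\E\,D_2^2(\widehat F,F_{\eta_0})\ge c\big\{N^{-2s/(2s+d)}+(n\log N)^{-2\gamma}\big\}.$$
For uniform subsampling, the left side is at least $cn^{-2s/(2s+d)}$.
\end{theorem}

The first term is the Sobolev version of the known full-sample bound. The second rests on the observation of Turner, Liu and Rigollet (2021) that a subset carries $O(n\log N)$ bits. We apply it to two families of alternatives, and which family is harder changes at $s=d$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, the smallest size that preserves the full-sample rate is, up to logarithmic factors,
$$n=N^{\alpha},\qquad\alpha=\frac{\max\{d,\ s(d+1)/(s+1)\}}{2s+d}.$$

\subsection{Extensions}

Chen and Zhang discuss the alternative of using actual observations as representative points. This does not affect our rate when the sample is large enough relative to $n$.

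\begin{corollary}\label{cor:subset}
If $N\ge n^{2+(d+1)(\gamma+3/2)}$, the bound of Theorem~\ref{thm:main} is attained with a reduced data set consisting of at most $n$ distinct observations.
\end{corollary}

Theorem~\ref{thm:exact} also applies to tensor product penalties. Let $\mathcal X$ be arbitrary. Let $\varphi_1,\varphi_2,\dots$ be uniformly bounded functions such that $\int(\sum_kc_k\varphi_k)^2dP_X\asymp\sum_kc_k^2$. Fix $r_X>1$, $\beta>1/2$ and $p\ge1$. For $\eta=\sum_k\varphi_k(x)\eta_k(y)$ with $\int\eta_k=0$, put
$$J_p(\eta)=\sum_kk^{pr_X}\|\eta_k\|_{p\beta}^2,\qquad J=J_1,\qquad r=\min(r_X,2\beta).$$
The eigenvalues of $J$ grow with exponent $r$, up to a logarithm when $r_X=2\beta$.

\begin{corollary}\label{cor:tensor}
Let $\widetilde\eta$ be any estimator computed from $\mathbb D_N$ with $J_p(\widetilde\eta)\le B^2$. Let $3\le n\le N$ and $0\le\lambda\le(n/\log^3n)^{-pr}$. For suitable $V$ and $\eta^*$, the minimizer of \eqref{eq:crit} over $V$ on the output of Algorithm~\ref{alg:points} satisfies
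$$\|\widehat\eta-\widetilde\eta\|^2+D_2^2(F_{\widehat\eta},F_{\widetilde\eta})\le C(n/\log^3n)^{-pr}$$
with probability at least $1-C/n$.
\end{corollary}

For these models, the error added by reduction thus has exponent $pr$ in place of $pr/(pr+1)$.

Finally, return to the setting of Section~\ref{sec:sob}. The rate \eqref{eq:old} can be improved even if the criterion is minimized over the whole Sobolev space.

\begin{proposition}\label{prop:full}
Let $J(\eta)=\|\eta\|_s^2$ and $3\le n\le N$. One can construct at most $n$ points from $\mathbb D_N$ and choose $\lambda$ so that the minimizer of \eqref{eq:crit} over all centered $\eta\in H^s$ satisfies
$$\sup_{\eta_0\in\mathcal F}\E\,D_2^2(F_{\widehat\eta},F_{\eta_0})\le C\big\{N^{-2s/(2s+d)}+(n/\log n)^{-s/(d+1)}\big\}.$$
\end{proposition}

Here $s/(d+1)>2s/(2s+d+1)$ because $s>(d+1)/2$. We do not claim that this last rate is sharp.

\section{Conclusion}\label{sec:conc}

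We have identified the minimax rate of density regression from $n$ representative points, up to logarithmic factors. The rate is attained with equal weights and a penalized likelihood fit. Its exponent in $n$ is $2s/d$ for $s\le d$ and $2(s+1)/(d+1)$ for $s\ge d$.

Several questions remain. The two bounds differ by a logarithmic factor, and the procedure uses the values of $s$ and $B$. For subsets of the observations, the upper bound is proved only when $N$ is at least a certain power of $n$. Our results cover Sobolev and tensor product penalties, but not every penalty with a given eigenvalue growth. Finally, they concern the size and accuracy of the reduced data. The reduction itself uses a pilot computed from the full sample, and we have not studied its running time or numerical performance.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

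\section{Standard results}

\begin{enumerate}[(F1)]
\item (Tropp, 2012.) Let $v_1,\dots,v_\nu\in\mathbb R^K$ be independent, with $\E v_iv_i^\top=I$ and $|v_i|^2\le R$. Then all eigenvalues of $\nu^{-1}\sum_iv_iv_i^\top$ lie in $[1/2,3/2]$ with probability at least $1-2Ke^{-c\nu/R}$. We apply this to least squares as in Cohen, Davenport and Leviatan (2013).
\item (Freedman, 1975.) Let $Z$ be a sum of martingale differences bounded by $a$, whose conditional variances sum to at most $\sigma^2$. Then $P(|Z|\ge t)\le2\exp\{-t^2/(2\sigma^2+2at)\}$.
\item The kernel of $\Pi_l$ satisfies $|\Pi_l(y,y')|\le C2^l\exp(-c2^l|y-y'|)$, and hence so does that of $\Delta_l$. Indeed, the B-spline Gram matrix is banded with bounded condition number, so the entries of its inverse decay geometrically (Demko, 1977).
\item (DeVore and Popov, 1988.) On a unit cube of any fixed dimension, let $E_j$ be the tensor power of $\Pi_j$ for $j\ge0$, and let $E_{-1}=0$. For $0\le t\le q$,
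$$\|h\|_t^2\asymp\sum_{j\ge0}4^{jt}\|(E_j-E_{j-1})h\|_0^2.$$
\item (Runst and Sickel, 1996.) On $[0,1]^{d+1}$, for $t>(d+1)/2$, we have $\|h\|_\infty\le C\|h\|_t$ and
$$\|gh\|_t\le C(\|g\|_\infty\|h\|_t+\|g\|_t\|h\|_\infty).$$
Composition with a smooth function maps bounded subsets of $H^t$ to bounded subsets.
\end{enumerate}
By (F5), the map $\eta\mapsto f_\eta$ preserves boundedness in $H^t$. Hence the set $\mathcal C$ exists, and (F5) also gives $\|\widetilde\eta\|_s\le C$. We shall use the elementary bound $D_2(F_\eta,F_{\eta'})\le C\|\eta-\eta'\|$, valid for uniformly bounded $\eta$ and $\eta'$.

\section{Proof of Lemma~\ref{lem:quad}}

We say that random points have \emph{intensity} $a$ if $\E\sum_j\psi(y_j)=\int\psi a$ for all bounded measurable $\psi$. Let $\mathcal P$ be the space of functions in (a).

\emph{Clusters with prescribed moments.} Fix a monic polynomial of degree $q+1$ with $q+1$ simple zeros in $(0,1)$. Let $\tau_0\in\mathbb R^q$ be the vector of the first $q$ power sums of its zeros. By Newton's identities, these power sums correspond bijectively and continuously to the coefficients of $t,\dots,t^q$. Let $p_\tau$ be the monic polynomial with power sums $\tau$ and the original constant term. There is $\delta>0$ such that $p_\tau-z$ has $q+1$ simple zeros in $(0,1)$ whenever $|\tau-\tau_0|_\infty\le\delta$ and $|z|\le\delta$.

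For $z$ uniform on $[-\delta,\delta]$, call these zeros a \emph{$\tau$-cluster}. Their power sums equal $\tau$ for every $z$. By a change of variables, their intensity is
$$|p_\tau'|\,1(|p_\tau|\le\delta)/(2\delta)\le A$$
for a constant $A=A(q)$. Mapped affinely into a cell of level $l$, a cluster has intensity at most $A2^l$. Put $R=\lceil1/\delta\rceil$ and $\rho=\lceil4RA/b\rceil$.

\emph{An exact rule with small bias.} Let $h$ be a probability density with $b/2\le h\le2/b$. Let $a$ be the intensity obtained by placing one $\tau_0$-cluster in each cell. Then $w=mh-Ra$ is positive, and its integral is the integer $m'=m-R(q+1)2^l$.

Let $G(y)=\int_0^yw$, and let $U$ be uniform on $(0,1)$. Take the points $z_j=G^{-1}(j-U)$ for $1\le j\le m'$. They have intensity $w$. The function $e(y)=\#\{j:z_j\le y\}-G(y)$ satisfies $|e|\le1$ and $e(0)=e(1)=0$. Integration by parts gives
\begin{equation}\label{eq:sys}
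\sum_j\phi(z_j)=\int\phi w-\int\phi'e\qquad(\phi\in\mathcal P).
\end{equation}
For a cell $I$ with affine parametrization $y_I:[0,1]\to I$, define $e_I\in\mathbb R^q$ by
$$e_{I,k}=\int_0^1kt^{k-1}e\{y_I(t)\}\,dt,\qquad1\le k\le q.$$
Since $|e_{I,k}|\le1$, we may place in $I$ a total of $R$ clusters with $\tau=\tau_0+e_I/R$. If $\phi\{y_I(t)\}=\sum_{k=0}^qc_kt^k$, the sum of $\phi$ over these clusters is
$$R\int_I\phi a+\sum_{k=1}^qc_ke_{I,k}=R\int_I\phi a+\int_I\phi'e.$$
Summing over $I$ and adding \eqref{eq:sys} shows that the resulting $m$ points satisfy (a) for the density $h$. Each cell contains at most $2\rho/b+1+R(q+1)$ of them.

Write the intensity of these points as $m\{h+\beta(h)\}$. Only the clusters contribute to $\beta(h)$, so $\|\beta(h)\|_\infty\le RA/\rho\le b/4$. Taking expectations in (a) shows that $\beta(h)$ is orthogonal to $\mathcal P$, which contains the constants.

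\emph{Removing the bias.} Put $g_0=g$ and $g_{i+1}=g-2\beta(g_i)$. By induction, each $g_i$ is a probability density with values in $[b/2,2/b]$, and it has the same integrals as $g$ against $\mathcal P$. Draw $i\ge0$ with probability $2^{-i-1}$, and apply the preceding rule to $g_i$. Then (a) and (c) hold. The intensity divided by $m$ is
$$\sum_{i\ge0}2^{-i-1}\{g_i+\beta(g_i)\}=g-\sum_{i\ge1}2^{-i}\beta(g_{i-1})+\sum_{i\ge0}2^{-i-1}\beta(g_i)=g,$$
which proves (b). \qed

\section{Proof of Theorem~\ref{thm:exact}}

Put $\theta=n/M$. We may assume $\theta\ge2\rho$, since otherwise the claim is empty for large $C$. Because $\pi_l\ge M_l/(2M)$, we then have $\nu_l\ge1$. The number $n_l=\rho2^l\nu_l$ of points at level $l$ is therefore at least $n\pi_l/2$. Hence
\begin{equation}\label{eq:sizes}
n_0\ge n/4,\qquad n_l^2\ge\theta nM_l/16,\qquad n_l\ge\theta M_l/4.
\end{equation}

\emph{The sites.} Take the basis $v$ of $\mathcal U_l$ orthonormal in $L_2(P_X)$. Then $|v|^2\le\kappa K_l$ by \eqref{eq:A}, and $\nu_l/K_l\ge\theta/(4\rho)$ by \eqref{eq:sizes}. By (F1), all the $G_l$ have eigenvalues in $[1/2,3/2]$ with probability at least $1-2ne^{-c\theta}$. Condition on a data set with this property. For $k\in\mathcal I_l$,
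$$\|\Lambda_k\|_\infty\le2\kappa K_l/\nu_l,\qquad\int\Lambda_k^2\,dP_X\le4\kappa K_l/\nu_l^2.$$
Write $\mathcal I_{<l}=\mathcal I_0\cup\dots\cup\mathcal I_{l-1}$. Since $\Lambda_k\in\mathcal U_j$ for all $j<l$, the upper bound on $G_j$ gives
\begin{equation}\label{eq:weights}
\sum_{i\in\mathcal I_{<l}}m_i\Lambda_k(x_i)^2\le\frac32\sum_{j<l}n_j\int\Lambda_k^2\,dP_X\le6\kappa nK_l/\nu_l^2.
\end{equation}

\emph{The corrections are small.} Fix $l\ge1$, $k\in\mathcal I_l$ and $y\in[0,1]$. For $i\in\mathcal I_{<l}$, let $Z_i=\int\Delta_l(y,y')\,\xi_i(dy')$. By Lemma~\ref{lem:quad}(b), the $Z_i$ are martingale differences in the order in which the sites are visited. This holds whether or not earlier corrections were reset, because $\xi_i$ is centered at the density actually used.

By Lemma~\ref{lem:quad}(c), the total variation of $\xi_i$ on a cell of level $l$ is at most $C$. Thus (F3) gives $|Z_i|\le C2^l$. Moreover,
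$$\E(|Z_i|\mid\text{past})\le2m_i\int|\Delta_l(y,y')|\,g_i(y')\,dy'\le Cm_i,$$
so that $\E(Z_i^2\mid\text{past})\le C2^lm_i$. By \eqref{eq:weights}, (F2) applies to $\sum_i\Lambda_k(x_i)Z_i$ with $a=CM_l/\nu_l$ and $\sigma^2=CnM_l/\nu_l^2$. Now use $m_k\nu_l=n_l$ and \eqref{eq:sizes}. For any constant $b'>0$, the function defined by \eqref{eq:tilt} satisfies
$$P\{|t_k(y)|>b'\}\le2\exp\Big[-c\min\Big\{\frac{n_l^2}{nM_l},\frac{n_l}{M_l}\Big\}\Big]\le2e^{-c\theta}.$$
On each cell, $t_k$ is a polynomial of degree at most $q$. Its supremum there is at most $C_q$ times its largest absolute value at $q+1$ equally spaced points. Take $b'=b/C_q$. Over all sites, there are at most $\sum_l\nu_l(q+1)2^l\le(q+1)n$ such points. Hence no correction is reset, with probability at least $1-Cne^{-c\theta}$. We work on this event.

\emph{Proof of (i).} It suffices to consider $h(x,y)=u(x)w(y)$ with $u\in\mathcal U_l$ and $w\in W_l$. Then
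$$n'\Sigma(h)=\sum_iu(x_i)\int w\,d\xi_i+\sum_ku(x_k)\,m_k\int wt_k.$$
By Lemma~\ref{lem:quad}(a), only $i\in\mathcal I_{<l}$ contribute to the first sum. By the orthogonality of the spaces $W_j$, only $k\in\mathcal I_l$ contribute to the second. For these $k$, \eqref{eq:tilt} and $\Delta_lw=w$ give
$$m_k\int wt_k=-\sum_{i\in\mathcal I_{<l}}\Lambda_k(x_i)\int w\,d\xi_i.$$
Since $\sum_{k\in\mathcal I_l}u(x_k)\Lambda_k(x)=u(x)$, the two sums cancel.

\emph{Proof of (ii).} Put $\bar h(x)=\int h(x,y)f^*(y\mid x)\,dy$. Then
\begin{equation}\label{eq:breg}
\mathcal L(\eta^*+h)-\mathcal L(\eta^*)=\mathcal B(h)-\Sigma(h),
\end{equation}
where
$$\mathcal B(h)=\frac1{n'}\sum_j\log\int e^{h(x_j^*,y)-\bar h(x_j^*)}f^*(y\mid x_j^*)\,dy\ge0.$$
On any bounded interval, $e^z\ge1+z+cz^2$. For centered $h$ we also have $\int(h-\bar h)^2f^*\,dy\ge2b\int h^2\,dy$. Therefore
\begin{equation}\label{eq:curv}
\mathcal B(h)\ge\frac{c_A}{n'}\sum_j\int h(x_j^*,y)^2\,dy\qquad(h\text{ centered},\ \|h\|_\infty\le A).
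\end{equation}
For $h\in V$, each function $h(\cdot,y)$ lies in $\mathcal U_0$. Since $n_0\ge n'/4$ and $G_0\succeq I/2$, it follows that $\mathcal B(h)\ge c\|h\|^2$ when $\|h\|_\infty\le1$.

By \eqref{eq:A} and (F3), the component $h_l\in\mathcal U_l\otimes W_l$ of $h$ satisfies $\|h_l\|_\infty\le CM_l^{1/2}\|h_l\|$. The components are orthogonal, so
\begin{equation}\label{eq:inverse}
\|h\|_\infty\le CM^{1/2}\|h\|\qquad(h\in V).
\end{equation}

We prove (ii) in a form that allows the points to be perturbed. Let $\mathcal L'$ be the likelihood term in \eqref{eq:crit} for a second data set. Suppose that
\begin{equation}\label{eq:pert}
|(\mathcal L'-\mathcal L)(\eta^*+h)-(\mathcal L'-\mathcal L)(\eta^*)|\le\varepsilon_0\|h\|\qquad(h\in V,\ \|h\|_\infty\le1).
\end{equation}
For such $h$, the increment of $\mathcal L'+\lambda J/2$ from $\eta^*$ to $\eta^*+h$ is at least
$$c\|h\|^2-\varepsilon_0\|h\|-\lambda J(\eta^*)/2.$$
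Put $\varepsilon^2=\varepsilon_0^2+\lambda J(\eta^*)$. The last display is positive when $\|h\|>C_1\varepsilon$, for a constant $C_1$. If $M\varepsilon^2$ is small enough, \eqref{eq:inverse} shows that $\|h\|_\infty\le1$ on all spheres of radius slightly larger than $C_1\varepsilon$. By convexity, the minimum over $V$ is then attained, and every minimizer satisfies
\begin{equation}\label{eq:stable}
\|\widehat\eta-\eta^*\|^2\le C\{\varepsilon_0^2+\lambda J(\eta^*)\},\qquad\|\widehat\eta-\eta^*\|_\infty\le1.
\end{equation}
Part (ii) is the case $\mathcal L'=\mathcal L$. \qed

\section{Proof of Lemma~\ref{lem:proj}}

All projections in this proof are orthogonal for Lebesgue measure. Let $P_a$ project onto $\mathcal S_a$, with $P_{-1}=0$. The projection $P$ onto $V$ is the sum of the blocks
$$P_{a,l}=(P_a-P_{a-1})\otimes\Delta_l$$
over all $a,l\ge0$ with $l+s\max(a,l)\le\log_2T$. The objective is strictly concave on $V$, with gradient $P(f_\eta-f_\zeta)$. We shall find a zero of this gradient with bounded $H^s$ norm, using a discrete form of G{\aa}rding's inequality. Terms written $o(1)$ tend to zero as $L\to\infty$, uniformly in $\eta$, when the constants $j_0$ and $R$ introduced below are held fixed.

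\emph{An auxiliary norm.} With $E_j$ as in (F4) on $[0,1]^{d+1}$, put $Q_L=E_L$ and $Q_j=E_j-E_{j-1}$ for $j>L$. These projections commute with $P$ and preserve centering. Define
$$\langle g,h\rangle_\star=\sum_{j\ge L}4^{js}\langle Q_jg,Q_jh\rangle_0.$$
By (F4), $\|h\|_\star\asymp\|h\|_s+2^{Ls}\|h\|_0$, uniformly in $L$. Since $\|Q_jh\|_\infty\le C2^{j(d+1)/2}\|Q_jh\|_0$, we have
$$\|h\|_\infty\le\epsilon_L\|h\|_\star,\qquad\epsilon_L=C2^{-L\{s-(d+1)/2\}}\to0.$$
Together with (F5), this gives
\begin{equation}\label{eq:mult}
\|gh\|_\star\le C(\|g\|_\infty+\epsilon_L\|g\|_s)\|h\|_\star.
\end{equation}

\emph{Coercivity at a smooth function.} The derivative of $\zeta\mapsto f_\zeta$ is the operator
$$\Gamma_\zeta u=f_\zeta u-f_\zeta\int_0^1f_\zeta u\,dy,$$
which is self-adjoint in $L_2$. Let $\eta'=E_{j_0}\eta$ for a fixed $j_0$. Then
$$\|\eta'\|_s\le C,\qquad\|\eta-\eta'\|_\infty\le C2^{-j_0\{s-(d+1)/2\}}.$$
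In particular, $f_{\eta'}\ge c_1$ with $c_1>0$ independent of $j_0$. Thus $\langle\Gamma_{\eta'}u,u\rangle_0\ge c_1\|u\|_0^2$ for centered $u$.

The function $f_{\eta'}$ is Lipschitz and lies in $H^{s+1}$, with bounds depending on $j_0$. We claim that for distinct $j,j'\ge L$, the $L_2$ operator norm satisfies
\begin{equation}\label{eq:off}
\|Q_j\Gamma_{\eta'}Q_{j'}\|_{\rm op}\le C_{j_0}\min\{2^{-L},\,2^{-(s+1)|j-j'|}\}.
\end{equation}
For the first bound, write $Q_j\Gamma_{\eta'}Q_{j'}=(Q_j\Gamma_{\eta'}-\Gamma_{\eta'}Q_j)Q_{j'}$. By (F3) and Schur's test, the commutator of $Q_j$ with multiplication by $f_{\eta'}$ has norm at most $C_{j_0}2^{-j}$. Since $Q_j$ commutes with integration in $y$, the first bound follows. For the second bound, self-adjointness lets us assume $j>j'$. The operator $\Gamma_{\eta'}$ is bounded on $H^{s+1}$ by (F5), so (F4) gives
$$\|Q_j\Gamma_{\eta'}Q_{j'}u\|_0\le C_{j_0}2^{-j(s+1)}\|Q_{j'}u\|_{s+1}\le C_{j_0}2^{-(j-j')(s+1)}\|u\|_0.$$

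Now expand $\langle\Gamma_{\eta'}h,h\rangle_\star=\sum_{j,j'}4^{js}\langle\Gamma_{\eta'}Q_{j'}h,Q_jh\rangle_0$. By \eqref{eq:off} and the Cauchy--Schwarz inequality, the terms with $j\ne j'$ have total absolute value at most
$$C_{j_0}\|h\|_\star^2\sum_{k\ge1}2^{sk}\min\{2^{-L},2^{-(s+1)k}\}=o(1)\|h\|_\star^2.$$
Hence, for centered $h$,
\begin{equation}\label{eq:garding}
\langle\Gamma_{\eta'}h,h\rangle_\star\ge\{c_1-o(1)\}\|h\|_\star^2.
\end{equation}

\emph{A zero of the gradient.} Let $e=\eta-P\eta$. The space $V$ contains all the blocks with $a,l\le L$, so $Q_Le=0$ and $\|e\|_\star\le C_2$. Take $h\in V$ with $\|h\|_\star=R$, and put $\zeta_t=\eta+t(h-e)$ for $0\le t\le1$. Then $\|\zeta_t-\eta\|_\infty=o(1)$, and $\|f_{\zeta_t}\|_s$ is bounded in terms of $R$.

By \eqref{eq:mult}, in the operator norm induced by $\|\cdot\|_\star$, the operator $\Gamma_{\zeta_t}$ has norm at most $C_3+o(1)$. Likewise, $\Gamma_{\zeta_t}-\Gamma_{\eta'}$ has norm at most $C_3\|\eta-\eta'\|_\infty+o(1)$. Here $C_2$ and $C_3$ depend on neither $R$ nor $j_0$.

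Choose $j_0$ so that $C_3\|\eta-\eta'\|_\infty\le c_1/4$, and choose $R>4C_2C_3/c_1$. For all large $L$, \eqref{eq:garding} yields
$$\langle P(f_{P\eta+h}-f_\eta),h\rangle_\star=\int_0^1\langle\Gamma_{\zeta_t}(h-e),h\rangle_\star\,dt\ge\frac{c_1}2R^2-2C_2C_3R>0.$$
By Brouwer's theorem, a continuous vector field on a finite-dimensional ball that points outward on the boundary has a zero in the ball. We obtain $\eta^*=P\eta+h$ with $\|h\|_\star\le R$ and $P(f_{\eta^*}-f_\eta)=0$. This is the unique maximizer, and $\|\eta^*\|_s\le C$ by (F4).

\emph{The error.} The function $w=f_{\eta^*}-f_\eta$ is centered, with $Pw=0$ and $\|w\|_s\le C$. For $\psi\in L_2[0,1]$, put $\Psi(y)=\int_y^1\psi$, so that $\|\Psi\|_1\le C\|\psi\|_0$ for the $H^1$ norm. For each $x$, (F4) with $t=1$ gives
$$\int_0^1\psi(y)\int_0^yw(x,t)\,dt\,dy=\sum_l\langle\Delta_l\Psi,\Delta_lw(x,\cdot)\rangle_0\le C\|\psi\|_0\Big\{\sum_l4^{-l}\|\Delta_lw(x,\cdot)\|_0^2\Big\}^{1/2}.$$
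Take the supremum over $\|\psi\|_0\le1$, square, and integrate over $x$. Every nonzero block $P_{a,l}w$ has $4^{-l}\le T^{-2}4^{s\max(a,l)}$. Therefore
$$D_2^2(F_{\eta^*},F_\eta)\le C\sum_{a,l}4^{-l}\|P_{a,l}w\|_0^2\le CT^{-2}\|w\|_s^2\le CT^{-2}.$$
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}

Since $D_2\le1$, we may assume that $T$ exceeds a large constant. It suffices to bound the risk by $CT^{-2}$.

\emph{The pilot.} Let $v$ be an $L_2(P_X)$-orthonormal basis of $\mathcal S_{\bar a}$, whose dimension is $\bar K\asymp N^{d/(2s+d)}$. Let $u_y$ be the $L_2(P_X)$ projection of $F(y\mid\cdot)$ onto this space. Since $F(y\mid\cdot)=\int_0^yf_{\eta_0}(t\mid\cdot)\,dt$, (F4) gives
$$\iint\{u_y(x)-F(y\mid x)\}^2\,dP_X\,dy\le C\|(I-E_{\bar a})f_{\eta_0}\|_0^2\le C4^{-\bar as}.$$
The vector $z_y=N^{-1}\sum_iv(x_i)\{1(y_i\le y)-u_y(x_i)\}$ has mean zero, and $\E|z_y|^2\le\kappa\bar K/N$. By (F1), the empirical Gram matrix is at least $I/2$ outside an event of probability $2\bar Ke^{-cN/\bar K}$. Off that event,
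$$\int\{\bar F(y\mid x)-u_y(x)\}^2\,dP_X\le4|z_y|^2.$$
The distribution functions of the members of $\mathcal C$ form a compact convex subset of $L_2$ that contains $F$. Projection onto this set does not increase the distance to $F$. Hence
\begin{equation}\label{eq:pilot}
\E\,D_2^2(F_{\widetilde\eta},F)\le CN^{-2s/(2s+d)}.
\end{equation}
By Lemma~\ref{lem:proj}, $D_2(F_{\eta^*},F_{\widetilde\eta})\le C/T$, $\|\eta^*\|_\infty\le C$ and $J(\eta^*)\le C$.

\emph{The size of $V$.} We have $M_l\le CT^{d/s}2^{l(1-d/s)}$ and $2^L\le T^{1/(s+1)}$. Summing over $l$ gives
$$M\le C\times\begin{cases}T^{d/s},&s<d,\\ T\log^2T,&s=d,\\ T^{(d+1)/(s+1)},&s>d.\end{cases}$$
In each case $n/M\ge(c/c_0)\log n$. For small $c_0$ we thus have $M\le qM\le n$, and the event of Theorem~\ref{thm:exact} fails with probability at most $Cn^{-2\gamma}\le CT^{-2}$. Also $M/T^2\to0$ as $T\to\infty$, because $\gamma>1/2$.

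\emph{Moving the points.} The increment $\mathcal L(\eta^*+h)-\mathcal L(\eta^*)$ is the average over the points of
$$\psi_h(x,y)=-h(x,y)+\log\int e^{h(x,t)}f^*(t\mid x)\,dt.$$
Elements of $V$ are continuous piecewise polynomials on a grid whose mesh is at least $1/M$ in every direction. For $h\in V$ with $\|h\|_\infty\le1$, Markov's inequality for polynomials and \eqref{eq:inverse} give
$$\|\nabla\psi_h\|_\infty\le C(\|\nabla h\|_\infty+\|h\|_\infty\|\nabla\eta^*\|_\infty)\le CM^{3/2}\|h\|.$$
So if every coordinate of every point is moved by at most $\delta$, then \eqref{eq:pert} holds with
\begin{equation}\label{eq:move}
\varepsilon_0=C\delta M^{3/2}\le C\delta n^{3/2}.
\end{equation}
For $\delta=N^{-2}$ this gives $\varepsilon_0^2\le C/N\le CT^{-2}$. Since $\lambda\le T^{-2}$ and $M/T^2$ is small, \eqref{eq:stable} applies. It yields $D_2^2(F_{\widehat\eta},F_{\eta^*})\le CT^{-2}$ on the event of Theorem~\ref{thm:exact}. The triangle inequality finishes the proof. \qed

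\section{Proof of Theorem~\ref{thm:lower}}

\emph{The alternatives.} Fix a nonzero smooth $\psi$ with compact support in $(0,1)$, $\int\psi=0$ and $|\psi|\le1$. Let $A\ge1$ be an integer and let $A'\in\{1,A\}$. Divide $[0,1]^{d+1}$ into $R=A^dA'$ boxes, with side $1/A$ in each covariate and $1/A'$ in the response. On the box with index $k=(k_0,\dots,k_d)$, put
$$\psi_k(x,y)=\psi(A'y-k_0)\prod_{j=1}^d\psi(Ax_j-k_j),$$
where $x_j$ here denotes the $j$th coordinate of $x$. For $\omega\in\{0,1\}^R$, let
$$f_\omega=1+\epsilon A^{-s}\sum_k\omega_k\psi_k.$$
Then $\|f_\omega-1\|_s\le C\epsilon$, by direct computation at integer orders and interpolation between them. For a small constant $\epsilon$, each $f_\omega$ is a conditional density with values in $[1/2,2]$. Its centered logarithm lies in $\mathcal F$, by the power series of $\log(1+u)$ in the algebra $H^s$.

The function $\int_0^y\psi_k(x,t)\,dt$ is supported in its own box, and its squared $L_2$ norm is $c/(RA'^2)$. For $R\ge8$, the Varshamov--Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives a set $\Omega\ni0$ with $|\Omega|>2^{R/8}$ and pairwise Hamming distances at least $R/8$. Thus
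\begin{equation}\label{eq:sep}
D_2^2(F_\omega,F_{\omega'})\ge cA^{-2s}A'^{-2}\qquad(\omega\ne\omega'\text{ in }\Omega).
\end{equation}
Let $\widehat\omega\in\Omega$ minimize $D_2(\widehat F,F_\omega)$. If $P_\omega(\widehat\omega\ne\omega)\ge c$ for some $\omega$, then the maximal risk is at least $cA^{-2s}A'^{-2}$.

\emph{The first term.} Take $A'=1$ and $A=\lceil CN^{1/(2s+d)}\rceil$. The Kullback--Leibler divergence of the law of $\mathbb D_N$ under $\omega$ from its law under $0$ is at most $NA^{-2s}$. For large $C$ this is a small fraction of $\log|\Omega|$. Fano's inequality then gives the bound $cN^{-2s/(2s+d)}$, even for estimators that use all of $\mathbb D_N$. A uniform subsample is a function of at most $n$ independent observations and independent randomness. The same argument with $n$ in place of $N$ proves the last claim of the theorem.

\emph{The second term.} Condition on all auxiliary randomness. A \emph{pattern} $\sigma$ specifies the length of the output list and, for each coordinate, either the index of an observation or a grid value. There are at most $(n+1)(3N^2)^{n(d+1)}$ patterns. Let $\widehat\omega_\sigma$ be the test obtained by applying the estimator to the list with the fixed pattern $\sigma$. It depends on a fixed set of at most $n(d+1)$ observations. Their likelihood ratio under $P_\omega$ against $P_0$ is at most $2^{n(d+1)}$.

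The actual output always follows some pattern. Therefore
$$\sum_{\omega\in\Omega}P_\omega(\widehat\omega=\omega)\le2^{n(d+1)}\sum_\sigma\sum_{\omega\in\Omega}P_0(\widehat\omega_\sigma=\omega)\le\exp(Cn\log N).$$
Let $A$ be the smallest integer for which $R\ge C'n\log N$, with $C'$ large. Then the average success probability over $\Omega$ is at most $1/2$. In \eqref{eq:sep}, the choice $A'=1$ gives the bound $c(n\log N)^{-2s/d}$. The choice $A'=A$ gives $c(n\log N)^{-2(s+1)/(d+1)}$. The larger of the two is $c(n\log N)^{-2\gamma}$. \qed

\section{Proofs of the extensions}

In all three proofs we may assume that $n$ is large.

\begin{proof}[Proof of Corollary~\ref{cor:subset}]
Divide $[0,1]^{d+1}$ into cubes of side $\delta=1/\lceil n^{\gamma+3/2}\rceil$. The joint density of $(X,Y)$ is bounded below, so each cube has expected count at least $cN\delta^{d+1}\ge cn^2$. By Chernoff's bound, every cube contains at least $n$ observations, outside an event of probability $\delta^{-(d+1)}e^{-cn^2}\le CT^{-2}$.

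In place of rounding, replace the points of $\mathbb D_n^*$ by distinct observations from the same cubes. If this is impossible, output any $n$ observations. By \eqref{eq:move}, $\varepsilon_0^2\le Cn^{-2\gamma}\le CT^{-2}$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tensor}]
Take $q\ge p\beta$ and $T^2=(c_0n/\log^3n)^{pr}$. Let $\mathcal U_l$ be spanned by those $\varphi_k$ for which $(k^{r_X}4^{l\beta})^p\le T^2$, and let $L$ be the last level at which this space is nonzero. The assumptions on the $\varphi_k$ imply \eqref{eq:A}. Since $(k2^l)^r\le k^{r_X}4^{l\beta}$, we have $M_l\le T^{2/(pr)}$. Hence
$$M\le CT^{2/(pr)}\log^2T\le Cc_0n/\log n.$$
Also $M/T^2\to0$, because $pr>1$.

Let $\eta^*$ be the sum of the terms $\varphi_k\Delta_l\widetilde\eta_k$ over the retained pairs $(k,l)$. By (F4), $\|\eta^*-\widetilde\eta\|^2\le CT^{-2}$ and $J(\eta^*)\le C$. Both $\eta^*$ and $\widetilde\eta$ are uniformly bounded, since
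$$\|\eta\|_\infty\le C\sum_k\|\eta_k\|_\beta\le C\Big(\sum_kk^{-r_X}\Big)^{1/2}J(\eta)^{1/2}.$$
Theorem~\ref{thm:exact}, with $c_0$ small, gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
Let $L$ be the largest integer with $2^{L(d+1)}\le c_0n/\log n$, and put $\lambda=2^{-Ls}$. Use the first $\nu=\lfloor n/(\rho2^L)\rfloor$ observed covariates as sites. At each site $x_i$, draw $\rho2^L$ responses from $\widetilde f(\cdot\mid x_i)$ by Lemma~\ref{lem:quad}.

For small $c_0$, (F1) and Chernoff's bound show that the following two properties hold with probability at least $1-C\lambda$. The Gram matrix of the sites, for an $L_2(P_X)$-orthonormal basis of $\mathcal S_L$, is at least $I/2$. Each dyadic cube of side $2^{-L}$ in $\mathcal X$ contains at most $C\nu2^{-Ld}$ sites. We work on this event.

Let $\mu$ be a measure that gives mass at most $C2^{-L(d+1)}$ to each dyadic cube of side $2^{-L}$ in $[0,1]^{d+1}$. Bounding each piecewise polynomial $(E_j-E_{j-1})h$ by its supremum on these cubes, we get from (F4)
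\begin{equation}\label{eq:tail}
\|h-E_Lh\|_{L_2(\mu)}\le C\sum_{j>L}2^{(j-L)(d+1)/2}\|(E_j-E_{j-1})h\|_0\le C\lambda\|h\|_s.
\end{equation}
By Lemma~\ref{lem:quad}(c), this applies to the empirical measure of the points. It also applies to the product of the empirical measure of the sites with $dy$.

Define $\Sigma$ and $\mathcal B$ as before, with $\widetilde\eta$ in place of $\eta^*$. Lemma~\ref{lem:quad}(a) gives $\Sigma(E_Lh)=0$, so $|\Sigma(h)|\le C\lambda\|h\|_s$ by \eqref{eq:tail}. The criterion is continuous and strongly convex on the centered functions in $H^s$, so it has a minimizer $\widehat\eta=\widetilde\eta+h$. By \eqref{eq:breg},
$$\mathcal B(h)+\frac\lambda2\|\widetilde\eta+h\|_s^2\le\frac\lambda2\|\widetilde\eta\|_s^2+C\lambda\|h\|_s.$$
Since $\mathcal B\ge0$ and $\|\widetilde\eta\|_s\le C$, we obtain $\|h\|_s\le C$. Hence $\|h\|_\infty\le C$ and $\mathcal B(h)\le C\lambda$.

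By \eqref{eq:curv}, \eqref{eq:tail} and the bound on the Gram matrix, $\mathcal B(h)\ge c\|E_Lh\|^2-C\lambda^2$. Also $\|h-E_Lh\|\le C\lambda$. Thus $\|h\|^2\le C\lambda\le C(n/\log n)^{-s/(d+1)}$. Combining this with \eqref{eq:pilot} completes the proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. \emph{Annals of Statistics} 19, 1347--1369.

Bondarenko, A., Radchenko, D. and Viazovska, M. (2013). Optimal asymptotic bounds for spherical designs. \emph{Annals of Mathematics} 178, 443--452.

Broadbent, D., Whiteley, N., Allison, R. and Lovett, T. (2025). Conditional distribution compression via the kernel conditional mean embedding. arXiv:2504.10139.

Chen, Y. and Zhang, N. (2022). Density regression with conditional support points. arXiv:2206.06833.

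Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. \emph{Foundations of Computational Mathematics} 13, 819--834.

Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. \emph{SIAM Journal on Numerical Analysis} 14, 616--619.

DeVore, R. A. and Popov, V. A. (1988). Interpolation of Besov spaces. \emph{Transactions of the American Mathematical Society} 305, 397--414.

Ding, Z., Ickstadt, K., Klein, N., Munteanu, A. and Omlor, S. (2026). Scalable learning of multivariate distributions via coresets. arXiv:2603.19792.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3, 100--118.

Gilboa, S. and Peled, R. (2017). Chebyshev-type quadratures for doubling weights. \emph{Constructive Approximation} 45, 193--216.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association} 102, 359--378.

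Gong, A., Choi, K. and Dwivedi, R. (2024). Supervised kernel thinning. arXiv:2410.13749.

Gu, C. (1995). Smoothing spline density estimation: conditional distribution. \emph{Statistica Sinica} 5, 709--726.

Kane, D. M. (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. \emph{Transactions of the American Mathematical Society} 367, 6387--6414.

Kunkel, L., Trabs, M. and Gneiting, T. (2026). Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.

Maalouf, A., Tukan, M., Loo, N., Hasani, R., Lechner, M. and Rus, D. (2023). On the size and approximation error of distilled sets. arXiv:2305.14113.

Mak, S. and Joseph, V. R. (2018). Support points. \emph{Annals of Statistics} 46, 2562--2592.

Pic, R., Dombry, C., Naveau, P. and Taillardat, M. (2023). Distributional regression and its evaluation with the CRPS: bounds and convergence of the minimax risk. \emph{International Journal of Forecasting} 39, 1564--1572.

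Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Operations Research} 63, 1026--1043.

Runst, T. and Sickel, W. (1996). \emph{Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations}. De Gruyter.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Doklady Akademii Nauk SSSR} 148, 1042--1045.

Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. \emph{Annals of Statistics} 22, 118--171.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Turner, P., Liu, J. and Rigollet, P. (2021). A statistical perspective on coreset density estimation. \emph{Proceedings of AISTATS}. arXiv:2011.04907.

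\endgroup
\end{document}
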